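# A Sharp Threshold at 1/9 for Transfer Optimization under Subset-Wise Kendall Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-aware transfer optimization trusts a source task in proportion to the absolute value of its Kendall correlation with the target. We determine how much correlation guarantees that the sources locate good designs. Our setting has $K$ known source rankings of $N$ designs. We assume that on **every** set of at least $n_0$ designs, some source has $|\tau|\ge\gamma$ with the target. The source and the sign may change from set to set. Under this assumption there is a sharp threshold at $\gamma=1/9$. Above it, $O(\Lambda)$ non-adaptive evaluations find one of the best $\Lambda n_0$ designs with constant probability, where $\Lambda$ depends only on $K$ and $\gamma$. Below it, for large enough $n_0$, there are instances with two sources on which no algorithm beats random search by more than a constant factor. For fixed $\gamma\in(1/9,1)$, the best $\Lambda$ lies between $2^{\Omega(K)}$ and $2^{\tilde O(K^2)}$. For fixed $\gamma\in(1/4,1)$, it is $2^{\tilde\Theta(K)}$.

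## 1. Introduction

Black-box optimization is costly when the design space is large. Without structure, finding one of the best $R$ among $N$ designs takes about $N/R$ evaluations. Transfer methods try to reduce this cost using earlier tasks. Tasks differ in scale, and sometimes in direction, so many methods transfer rankings rather than values.

RA-TBO (Anonymous) is a recent example. At each iteration it computes Kendall's coefficient $\tau_k$ between each source and the target on the designs evaluated so far. It then weights the source by $|\tau_k|$ and orients it by the sign of $\tau_k$. The method is thus built for situations in which some source is informative on whichever designs are under consideration. Its analysis does not show that such situations make optimization easy. Its consistency theorem needs $\tau_k\to1$ and weakens with the dimension, and its regret bound shows no gain from transfer.

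We turn the method's premise into an assumption: on every set of at least $n_0$ designs, one of the $K$ sources has $|\tau_k|\ge\gamma$. Like the weak learning condition of boosting, it is demanding in its range of sets and modest on each one. At $\gamma=0.12$, the best source may misorder 44% of the pairs. We assume no smoothness or other model for the target. Under this assumption, our contributions are as follows.

1. **Above 1/9, the cost does not depend on the size of the design space.** For $R\ge\Lambda n_0$, the sources determine a shortlist of at most $\Lambda R$ designs that contains half of the best $R$ designs of every admissible target. Here $\Lambda=\Lambda(K,\gamma)$. For $R\ge\Lambda n_0\ln N$, the shortlist can be computed in time linear in $N$.

2. **Below 1/9, transfer can be useless.** With two sources and large enough $n_0$, every algorithm needs $\Omega(N/R)$ evaluations in the worst case.

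3. **The same threshold governs the location of the optimum.** Suppose the assumption holds on all regions of positive measure in a compact space, with $\gamma>1/9$. Then the unique maximizer of a continuous target is one of at most $\Lambda$ points fixed by the sources, in any dimension. No such bound holds at $\gamma=1/9$.

4. **The price is singly exponential in the number of sources.** For fixed $\gamma$, we prove $\log\Lambda=\tilde O(K^2)$ above $1/9$ and $\log\Lambda=O(K\log 2K)$ above $1/4$. For every $\gamma<1$, $\log \Lambda=\Omega(K)$ is necessary.

## 2. Related Work

Rank-weighted ensembles were developed by Wistuba et al. (2016) and Feurer et al. (2018). RA-TBO uses signed weights and links rank correlation to the position of the optimum (its Theorem 5.2). That theorem assumes one global coefficient close to 1, together with Lipschitz and growth conditions. We assume a small coefficient on all large subsets, so the two hypotheses are incomparable. Our shortlists resemble the initialization portfolios of Wistuba et al. (2015).

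Other guarantees for transfer measure similarity through values, using function gaps (Dai et al., 2022) or a simple difference function (Lin et al., 2025). These assumptions are not invariant under monotone distortion. Lee et al. (2026) report that agreement on the best candidates, rather than global correlation, decides when transfer helps. We show when such agreement follows from correlations alone.

Boosting combines weak rankers into accurate ones (Freund et al., 2003; Long & Servedio, 2007), and sharp boostability thresholds are known for classification (Bressan et al., 2024). These results control an average error, which permits missing a small set of best designs entirely.

Our closest combinatorial precedents are the bounded box covers of Bárány & Lehel (1987) and the bounded dominating sets of majority tournaments (Alon et al., 2006). Both extract from several orders a set whose size does not depend on $N$. Our target, however, need not be any vote of the sources. We borrow a coordinatewise form of the same-type lemma (Bárány & Valtr, 1998) and the pigeonhole step of Hilbert's cube lemma. Our elimination loop is in the spirit of Kane et al. (2017). The new ingredient is the cancellation argument of Appendix C.

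## 3. Problem Formulation and Background

This section fixes the model. Appendix A lists the notation.

Let $\mathcal X$ contain $N$ designs. The target $f:\mathcal X\to\mathbb R$ is unknown and is to be maximized. The sources $f_1,\dots,f_K$ are known, and may be fitted surrogates. All these functions are injective. We write $T_R(f)$ for the set of the $R$ best designs of $f$.

**Kendall's coefficient** on a set $S\subseteq\mathcal X$ is

$$
\tau_k(S)=\frac1{|S|(|S|-1)}\sum_{x\ne y\in S}\operatorname{sgn}(f(x)-f(y))\,s_k(x,y),
\qquad s_k(x,y)=\operatorname{sgn}(f_k(x)-f_k(y)).
$$

We collect the source signs in a vector $\mathbf s(x,y)\in\{\pm1\}^K$.

**Definition 3.1.** Let $\gamma\in(0,1]$ and $n_0\ge2$. The target is *$(\gamma,n_0)$-admissible* if

$$
\max_k|\tau_k(S)|\ge\gamma\qquad\text{for every }S\subseteq\mathcal X\text{ with }|S|\ge n_0 .
$$

For example, $f$ is admissible if a fixed signed, weighted vote of the sources orders every pair correctly with normalized margin $\gamma$. The parameter $n_0$ sets the resolution of the assumption and allows for outliers. Taking $n_0=\xi N$ constrains only sets of density at least $\xi$.

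**An algorithm** knows the sources and $(\gamma,n_0)$. It may be adaptive and randomized. It *succeeds at rank $R$* if it evaluates a design in $T_R(f)$.

## 4. Rank-Aware Shortlisting

This section explains where the threshold comes from and describes the algorithm.

### 4.1. Motivation

Consider a long line of designs along which every source is monotone. Suppose the target increases along the line, except that a cluster at the low end has been lifted above everything else. Form $S$ with one third of its designs from the cluster and two thirds from the rest of the line.

Pairs within the rest of the line have weight about $4/9$. Pairs joining it to the cluster also have weight about $4/9$, and they have the opposite sign for every source. These contributions cancel. Only the pairs inside the cluster remain, and they have weight $1/9$. A correlation above $1/9$ therefore rules out the hidden cluster.

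Two difficulties remain. The target need not be monotone on a line chosen in advance. Moreover, finding a line by iterating the Erdős–Szekeres theorem has a cost doubly exponential in $K$. We address both with a cheaper structure.

### 4.2. Trees, Cubes and Balanced Leaves

Disjoint sets $A,B$ are *separated* if $\mathbf s(x,y)$ takes a single value $\mathbf s(A,B)$ on $A\times B$.

A *tree* of depth $D$ is a family of pairwise separated sets $A_z$, $z\in\{\pm1\}^D$, of equal size, called *leaves*, with the following property. If $\ell$ is the largest index at which $z$ and $z'$ differ, then

$$
\mathbf s(A_z,A_{z'})=z_\ell\,\mathbf v_\ell(z_{\ell+1},\dots,z_D)
$$

for some functions $\mathbf v_\ell$ with values in $\{\pm1\}^K$. The tree is a *cube* if every $\mathbf v_\ell$ is constant. We identify a leaf with its index, and call $\ell$ a *level*.

Fix a leaf $z^*$. Its *branch* $\mathcal B_\ell$ consists of the leaves that differ from $z^*$ at level $\ell$ and agree with it at all larger levels. All $z\in\mathcal B_\ell$ give the same vector $\mathbf u_\ell=\mathbf s(z^*,z)$. An interval $W$ of levels is *$\varepsilon$-balanced* if

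$$
\Big\|\sum_{\ell\in W}\mathbf u_\ell\Big\|_\infty\le\varepsilon|W| .
$$

We cut the levels into equal *windows* and call $z^*$ *balanced* if every window is balanced. Informally, no source consistently points towards or away from such a leaf.

### 4.3. Elimination

We will show that a large balanced leaf contains few of the best designs of any admissible target. It can therefore be discarded without evaluation. Appendix B specifies the depth, the windows and the integer $\Lambda_0$.

> **Algorithm 1: Shortlisting by elimination**
>
> **Input:** sources $f_1,\dots,f_K$, correlation level $\gamma$, rank $R$, budget $n$.
>
> **Offline phase:** Set $U\leftarrow\mathcal X$. While $|U|\ge\Lambda_0R$:
> 1. Construct a cube in $U$ by Lemma B.1, with leaves as large as that lemma provides. If $\gamma>1/4$, a tree suffices.
> 2. Find a balanced leaf and remove it from $U$.
>
> **Online phase:** Evaluate $n$ independent uniform draws from $U$ and return the best.

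## 5. Theoretical Analysis

We treat the two sides of the threshold, then the location of the optimum, and finally the number of sources.

### 5.1. Guaranteed Transfer Above the Threshold

**Theorem 5.1 (Universal Shortlist).** *Let $\gamma=1/9+\delta$ with $\delta>0$. There is an integer $\Lambda=\Lambda(K,\gamma)$ with*

$$
\log\Lambda=O\big(K^2\delta^{-8}\log^8(2K)\big)
$$

*such that the following hold for all $\mathcal X$, all $K$ sources, all $n_0$, and all integers $R$ with $\Lambda n_0\le R\le N$.*

1. *There is a set $Z$ with $|Z|\le\Lambda R$ such that every $(\gamma,n_0)$-admissible target satisfies $|Z\cap T_R(f)|\ge R/2$.*
2. *For each such target, $n$ independent uniform draws from $Z$ succeed at rank $R$ with probability at least $1-e^{-n/\Lambda}$.*
3. *If also $R\ge\Lambda n_0\ln N$, the offline phase of Algorithm 1 computes such a set in time $\Lambda^{O(1)}N$.*

*If $\gamma=1/4+\delta$ with $\delta>0$, the same statements hold with $\log\Lambda=O(K\delta^{-2}\log(2K))$.*

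For instance, suppose the assumption holds on all sets of density at least $\xi$. Then $O(\Lambda)$ evaluations reach the best $\Lambda\xi$ fraction of the space, however small $\xi$ is. The evaluated designs do not depend on the observations, so noise affects only the final choice among them. The proof occupies Appendices B–D.

### 5.2. Failure Below the Threshold

**Theorem 5.2 (No Speedup).** *Let $\gamma<1/9$ and $n_0\ge1+(1/9-\gamma)^{-1}$. For every $N$ and every $R$ dividing $N$, there are two sources with the following property. Every algorithm that makes $n$ evaluations succeeds at rank $R$ with probability at most $nR/N$ on some $(\gamma,n_0)$-admissible target.*

Random search matches this bound up to a constant factor. Thus, for fixed $K\ge2$, the worst-case cost falls from order $N/R$ to a constant as $\gamma$ crosses $1/9$.

In these instances the first source has global correlation $\tau_1(\mathcal X)\ge1-4R/N$. So even a global coefficient close to 1 cannot replace our assumption. The proof is in Appendix E.1.

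### 5.3. Optimization Consistency

Now let $\mathcal X$ be a compact metric space with a Borel probability measure $\mu$ of full support. Assume that sources and targets are measurable and have atomless distributions under $\mu$. Define $\tau_k(S)$ using two independent draws from $\mu$ conditioned on $S$.

**Theorem 5.3 (Finitely Many Possible Optimizers).** *Fix $K$ sources and $\gamma>1/9$. Consider all continuous targets that have a unique maximizer and satisfy $\max_k|\tau_k(S)|\ge\gamma$ whenever $\mu(S)>0$. Their maximizers form a set of at most $\Lambda(K,\gamma)$ points. For $\gamma=1/9$ and $K=2$, this set can be arbitrarily large.*

The conclusion has no positional error and involves neither the dimension nor a modulus of continuity. The proof is in Appendix F.

### 5.4. Dependence on the Number of Sources

**Theorem 5.4 (Exponential Lower Bound).** *For every $\gamma\in(0,1)$ there is $c>0$ with the following property. For all $K\ge1/c$, all $R$, and all sufficiently large $N$, there are $K$ sources such that every algorithm that makes $n$ evaluations succeeds at rank $R$ with probability at most $ne^{-cK}$ on some $(\gamma,2)$-admissible target.*

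For fixed $\gamma\in(1/4,1)$, the exponent in Theorem 5.1 is therefore optimal up to a factor $O(\log K)$. It also follows that a few top designs from each source, as in RA-TBO's anchor set, do not always form a valid shortlist. The proof is in Appendix E.2.

## 6. Conclusion

When every large set of designs has a source with $|\tau|\ge\gamma$, the value $1/9$ separates optimization at a cost independent of $N$ from optimization at the cost of random search. The result is theoretical: our constants are far too large for practical use, and we report no experiments. Two questions remain open. One is the gap between the exponents $K$ and $K^2$ for $1/9<\gamma\le1/4$. The other is the critical case $\gamma=1/9$ on finite spaces.

## Impact Statement

These guarantees rest on an assumption about all large subsets. A correlation measured on one dataset does not verify it.

## A. Table of Notations

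| Notation | Description |
|---|---|
| $N,\ K$ | Numbers of designs and sources |
| $\gamma,\ n_0$ | Correlation level and smallest constrained set size |
| $T_R(f)$ | The $R$ best designs of $f$ |
| $\mathbf s(\cdot,\cdot)$ | Vector of source comparisons |
| $A_z,\ D$ | Leaves and depth of a tree |
| $z^*,\ \mathcal B_\ell,\ \mathbf u_\ell$ | Balanced leaf, its branches, and their sign vectors |
| $m,\ M,\ \Phi(m)$ | Masses on leaves, their total, and their score |
| $\Lambda_0,\ \Lambda$ | Elimination constant and final constant |

## B. Construction of Trees and Cubes

### B.1. Existence

**Lemma B.1.** *Every set of $2^{KD}a$ designs contains a tree of depth $D$ with leaves of size $a$. Every set of $2^{K^2D^2}a$ designs contains such a cube.*

*Proof.* We first split a set of size $2^Ka$ into two separated sets of size $a$. Halve the set according to $f_1$. For $k=2,\dots,K$, compare the lower medians of $f_k$ on the two current sets. Keep the lower half of the set with the smaller median and the upper half of the other. The retained sets are separated by $f_k$, and earlier separations persist. Applying this split recursively gives a tree.

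For cubes, suppose that $2^{e_d}a$ designs suffice at depth $d$, where $e_0=0$. Such a cube has one of $2^{Kd}$ types $(\mathbf v_1,\dots,\mathbf v_d)$. Build a tree of depth $Kd+1$ with leaves of size $2^{e_d}a$, and find a cube of depth $d$ inside each leaf. Two of these cubes have the same type. They lie in separated sets, so together they form a cube of depth $d+1$. We may thus take $e_{d+1}=e_d+K(Kd+1)$, which gives $e_D\le K^2D^2$. ∎

**Lemma B.2.** *If the windows have length $w\ge2\varepsilon^{-2}\ln(4K)$, every tree has a leaf for which all windows are $\varepsilon$-balanced.*

*Proof.* Choose the coordinates of $z^*$ from level $D$ downwards, one window at a time. Within a window, choose them uniformly at random. Each component of the partial sums of $\mathbf u_\ell=z^*_\ell\mathbf v_\ell(z^*_{\ell+1},\dots,z^*_D)$ is then a martingale with steps $\pm1$. By Azuma's inequality, the window is unbalanced with probability at most $2Ke^{-\varepsilon^2w/2}\le1/2$. Fix a balanced outcome and continue. ∎

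### B.2. Parameters

**Cube regime: $\gamma=1/9+\delta$.** Put $\varepsilon=1/100$, $J=\lceil4/\delta^2\rceil$, and

$$
w_1=\lceil2\cdot10^4\ln(4K)\rceil,\qquad L_1=10^4w_1+1,\qquad w_2=JL_1w_1,\qquad L_2=10^4w_2+1 .
$$

Let $D=L_2w_2$ and $E=K^2D^2$. Cut the levels into $L_2$ *segments* of length $w_2$, and cut each segment into $JL_1$ windows of length $w_1$. If all windows are $\varepsilon$-balanced, so are all segments.

**Tree regime: $\gamma=1/4+\delta$.** Put $\varepsilon=\delta/4$, $D=\lceil2\varepsilon^{-2}\ln(4K)\rceil$ and $E=KD$. All the levels form one window.

In both regimes, set

$$
G=2^D,\qquad \Lambda_0=\max\{2^{E+2},\ G\lceil5G/\delta\rceil\},\qquad \Lambda=2\Lambda_0^2 .
$$

In the cube regime $D=O(\delta^{-4}\log^4(2K))$. Hence $\Lambda$ satisfies the bounds of Theorem 5.1 in both regimes.

## C. Cancellation of Rank Correlations

Fix a tree, a balanced leaf $z^*$, and an arbitrary total order of the leaves. This order will later come from the target. Let $\sigma(z,z')=1$ if $z$ is above $z'$, and $\sigma(z,z')=-1$ otherwise. For masses $m_z\ge0$ with total $M>0$, define

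$$
\mathbf V(m)=\sum_{z\ne z'}m_zm_{z'}\,\sigma(z,z')\,\mathbf s(z,z'),
\qquad
\Phi(m)=\frac{\|\mathbf V(m)\|_\infty+\sum_zm_z^2}{M^2}\le1 .
$$

The score $\Phi$ will bound all $K$ correlations at once. The term $\sum_zm_z^2$ pays in full for the pairs inside a leaf.

A *comb* is a family of leaves $q_\ell$, indexed by a set of levels, such that $\mathbf s(q_{\ell'},q_\ell)=\mathbf u_\ell$ whenever $\ell'<\ell$. Any choice of $q_\ell\in\mathcal B_\ell$ is a comb, and it remains one after adding $q_0=z^*$. For masses supported on a comb,

$$
\mathbf V(m)=2\sum_{\ell\ge1} m_\ell\beta_\ell\,\mathbf u_\ell,
\qquad
\beta_\ell=\sum_{\ell'<\ell}m_{\ell'}\,\sigma(q_{\ell'},q_\ell).
\tag{1}
$$

The *peak* of an interval of levels is the highest member of the comb in that interval.

### C.1. Descending Peaks

**Lemma C.1.** *Let $W_1<\dots<W_L$ be disjoint $\frac1{100}$-balanced intervals of a common length $w\ge100$, with $L\ge10^4w+1$. Suppose a comb over their union has descending peaks. Then some masses satisfy $\Phi(m)\le1/10$.*

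*Proof.* Assign masses in increasing order of level:

- A peak receives $m_\ell=\max\{0,\,2w-\beta_\ell\}$.
- A non-peak in $W_1$ receives $0$.
- Every other member receives $m_\ell=1/\beta_\ell$.

We first check that this is well defined. The first peak has $\beta_\ell=0$. A peak $q_p$ is above every later member $q$ of the comb, so

$$
\sum_{\ell'\le p}m_{\ell'}\,\sigma(q_{\ell'},q)\ \ge\ \beta_p+m_p\ \ge\ 2w .
$$

At most $2w-2$ members follow $q_p$ before the next peak or the end of the comb. By induction, each of them has $\beta_\ell\ge2$ and hence mass at most 1. The next peak also has $\beta_\ell\ge2$.

Each non-peak in $W_2,\dots,W_L$ has $m_\ell\beta_\ell=1$. By balance, these members together contribute at most

$$
2(L-1)\Big(\frac w{100}+1\Big)\le0.04\,(L-1)w
$$

to $\|\mathbf V\|_\infty$ in (1). A peak of positive mass has $0\le\beta_\ell<2w$, so the peaks contribute at most $4wM$. Every mass is at most $2w$, so $\sum m_\ell^2\le2wM$. Finally,

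$$
M^2\ge2\sum_\ell m_\ell\beta_\ell\ge2(L-1)(w-1)\ge(L-1)w\ge10^4w^2 .
$$

Therefore $\Phi(m)\le0.04+6w/M\le1/10$. ∎

### C.2. The Bound 1/9

**Lemma C.2.** *In the cube regime, if $z^*$ is the highest leaf, then some masses satisfy $\Phi(m)\le1/9+\delta/2$.*

*Proof.* We may assume that no masses have $\Phi\le1/10$.

**Step 1: a branch above a whole segment.** Let $q_\ell$ be the *lowest* leaf of $\mathcal B_\ell$. By Lemma C.1, the peaks of this comb over the $L_2$ segments are not descending. So there is a segment $\Sigma$ whose peak is below the peak $q_h$ of a later segment. Since $q_h$ is the lowest leaf of its branch,

$$
\text{every leaf of }\mathcal B_h\text{ is above every }q_\ell\text{ with }\ell\in\Sigma .
\tag{2}
$$

**Step 2: an ascending copy.** For $\ell\in\Sigma$, obtain $q'_\ell$ from $z^*$ by flipping coordinates $\ell$ and $h$. Then $q'_\ell\in\mathcal B_h$. Because the tree is a cube, $\mathbf s(q'_{\ell'},q'_\ell)=z^*_\ell\mathbf v_\ell=\mathbf u_\ell$ for $\ell'<\ell$. These leaves therefore form a second comb.

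By Lemma C.1, its $JL_1$ window peaks have no descending subsequence of length $L_1$. The theorem of Erdős & Szekeres (1935) states that more than $(J-1)(L_1-1)$ distinct numbers contain either such a subsequence or an ascending one of length $J$. Hence there are levels $\ell_1<\dots<\ell_J$ in $\Sigma$ along which $q'_{\ell_j}$ ascends.

**Step 3: masses.** The first group consists of $z^*$, with mass 1, and the leaves $q_{\ell_j}$, with mass $1/J$ each. By (1), pairs within this group contribute $\sum_jc_j\mathbf u_{\ell_j}$ to $\mathbf V$, where

$$
\frac2J\Big(1-\frac{j-1}J\Big)\le c_j\le\frac4J .
$$

In particular, $c_j>0$ and $1\le\sum_jc_j\le4$.

Let $y_j=\sqrt{c_1+\dots+c_j}$ and $y_0=0$. The second group consists of the leaves $q'_{\ell_j}$, with masses $m'_j=y_j-y_{j-1}$. This comb ascends, so its pairs contribute $-2\sum_jm'_jy_{j-1}\mathbf u_{\ell_j}$.

**Step 4: cancellation.** Every leaf of the first group has source signs $\mathbf u_h$ against every leaf of the second. By (2), each leaf of the second group lies below mass 1 of the first group, namely $z^*$, and above the remaining mass 1. So pairs joining the two groups contribute zero.

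Since $c_j=y_j^2-y_{j-1}^2=2m'_jy_{j-1}+(m'_j)^2$, we are left with

$$
\mathbf V(m)=\sum_j(m'_j)^2\,\mathbf u_{\ell_j}.
$$

Now $m'_j\le\sqrt{c_j}\le2/\sqrt J$ and $\sum_jm'_j=y_J\le2$, so $\sum_j(m'_j)^2\le4/\sqrt J$. The total mass is $M=2+y_J\ge3$. Consequently

$$
\Phi(m)\le\frac{1+1/J+8/\sqrt J}{9}\le\frac19+\frac1{\sqrt J}\le\frac19+\frac\delta2 .\qquad∎
$$

### C.3. The Bound 1/4

**Lemma C.3.** *In the tree regime, if $z^*$ is the highest leaf, then some masses satisfy $\Phi(m)\le1/4+\delta/2$.*

*Proof.* Give $q_0=z^*$ mass 1 and choose any $q_\ell\in\mathcal B_\ell$. For $\lambda\ge0$, define recursively $m_\ell=\lambda/\max\{\beta_\ell,\varepsilon\}$ for $\ell\ge1$. The sum $\sum_{\ell\ge1}m_\ell$ is continuous in $\lambda$, vanishes at $0$, and is at least $m_1=\lambda$. Choose $\lambda$ so that it equals $1-\varepsilon$.

Then $\varepsilon\le\beta_\ell\le2$, so $m_\ell\beta_\ell=\lambda$ for all $\ell\ge1$, and $D\lambda\le2$. By (1) and balance, $\|\mathbf V\|_\infty\le2\lambda\varepsilon D\le4\varepsilon$. Also $m_\ell\le2/(D\varepsilon)\le\varepsilon$ for $\ell\ge1$, so the squared masses sum to at most $1+\varepsilon$. As $\varepsilon\le1/4$,

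$$
\Phi(m)\le\frac{1+5\varepsilon}{(2-\varepsilon)^2}\le\frac14+2\varepsilon=\frac14+\frac\delta2.\qquad∎
$$

## D. Proof of the Shortlist Theorem

### D.1. A Removable Fraction

**Lemma D.1.** *Let $R\ge\Lambda_0n_0$ and $|U|\ge\Lambda_0R$. The set $A\subseteq U$ removed by one round of Algorithm 1 has $|A|\ge|U|/\Lambda_0$. Moreover, $|A\cap T_R(f)|<\Lambda_0n_0$ for every admissible $f$.*

*Proof.* The leaves have size $\lfloor|U|/2^E\rfloor\ge|U|/2^{E+1}$. This is at least $|U|/\Lambda_0$ and at least $2R$. Lemma B.2 supplies the balanced leaf $A=A_{z^*}$.

Put $b=n_0\lceil5G/\delta\rceil$, so that $Gb\le\Lambda_0n_0\le R$. Suppose that an admissible $f$ has $|A\cap T_R(f)|\ge b$. We construct a set that violates admissibility.

**Ordering the leaves.** Keep $b$ designs of $A\cap T_R(f)$. Every other leaf has at least $R\ge Gb$ designs outside $T_R(f)$. Scan these designs in increasing order of $f$ until one leaf has supplied $b$ of them. Keep those $b$, retire that leaf, and discard the other scanned designs. Repeat with the remaining leaves.

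A surviving leaf loses fewer than $b$ designs per round, so every leaf eventually supplies $b$ designs. The kept sets occupy disjoint intervals of target values, and the one from $A$ is highest. They therefore define a total order of the leaves with $z^*$ on top. Lemma C.2 or Lemma C.3 gives masses with $\Phi(m)\le\gamma-\delta/2$. Rescale them so that $M=1$.

**Rounding.** Form $S$ by taking $n_z=\lceil bm_z\rceil\le b$ designs from the kept set of each leaf $z$. Its size $r=|S|$ satisfies $n_0\le b\le r\le b+G$.

Each product $n_zn_{z'}$ is at least $b^2m_zm_{z'}$, and these excesses sum to $r^2-b^2$. There are $\sum_zn_z^2-r$ ordered pairs of distinct designs within leaves. Thus, for every $k$,

$$
|\tau_k(S)|\le\frac{b^2\Phi(m)+r^2-b^2-r}{r^2-r}
\le\frac{b^2\Phi(m)+r^2-b^2}{r^2}
\le\Phi(m)+\frac{2G}b<\gamma .
$$

The second inequality uses $\Phi\le1$, and the last uses $2G/b\le2\delta/5$. This contradicts admissibility. ∎

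### D.2. Proof of Theorem 5.1

**Part 1.** Start with $Z=\emptyset$. While some admissible $f$ has $|Z\cap T_R(f)|<R/2$, add $T_R(f)$ to $Z$. At all times, $Z$ is partitioned into the newly added parts. Each part has more than $R/2$ designs and lies in the top set of an admissible target.

Suppose that $|Z|\ge\Lambda_0R$ at some time, and apply Lemma D.1 with $U=Z$. The set $A$ has density at least $1/\Lambda_0$ in $Z$, and hence in one of the parts. It therefore contains more than $R/(2\Lambda_0)\ge\Lambda_0n_0$ designs of an admissible top set. This contradicts the lemma. So the process stops with $|Z|<\Lambda_0R$, and its stopping condition is the required property.

**Part 2.** A uniform draw from $Z$ belongs to $T_R(f)$ with probability at least $1/(2\Lambda_0)\ge1/\Lambda$.

**Part 3.** Each round of Algorithm 1 multiplies $|U|$ by at most $e^{-1/\Lambda_0}$ and starts with $|U|\ge3$. There are thus at most $\Lambda_0\ln N$ rounds. By Lemma D.1, they remove at most $\Lambda_0^2n_0\ln N\le R/2$ designs of any admissible top set. The final set has fewer than $\Lambda_0R$ designs, so Parts 1 and 2 hold for it.

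A round takes time $\Lambda^{O(1)}|U|$, using linear-time median selection and an exhaustive search for a balanced leaf. The sizes $|U|$ sum to at most $\Lambda_0N$. ∎

## E. Proofs of the Lower Bounds

Both proofs use $\mathcal X=\{1,\dots,N\}$ with $Q$ disjoint blocks of $R$ consecutive designs. The candidate targets are

$$
f^{(i)}(x)=x+N\cdot\mathbb I(x\text{ is in block }i),\qquad i=1,\dots,Q .
$$

Thus $T_R(f^{(i)})$ is block $i$.

Fix the random seed of an algorithm and answer each query $x$ with the value $x$. The algorithm visits at most $n$ blocks. For any other block $i$, its run on $f^{(i)}$ is identical and fails. Averaging over seeds and over $i$ shows that it succeeds with probability at most $n/Q$ on some $f^{(i)}$. It remains to choose sources that make all these targets admissible.

### E.1. Proof of Theorem 5.2

Take $Q=N/R$ and $f_1(x)=x$. Let $f_2$ reverse the order of the blocks while preserving the order inside each block.

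Fix $i$ and a set $S$ of size $r\ge n_0$. Let $t$ be the fraction of $S$ in block $i$, and let $t'\le1-t$ be the fraction in later blocks. Put $\bar\tau_k=(1+(r-1)\tau_k(S))/r$, which is Kendall's coefficient with diagonal pairs counted as concordant.

The only pairs misordered by $f_1$ join block $i$ to a later block. Pairs inside a block are concordant for both sources. Every other pair is concordant for exactly one source. Hence

$$
\bar\tau_1=1-4tt'\ge(1-2t)^2,\qquad \bar\tau_1+\bar\tau_2\ge2t^2 .
\tag{3}
$$

If $t\le1/3$, the first inequality gives $\bar\tau_1\ge1/9$. Otherwise the second gives $\max_k\bar\tau_k\ge1/9$. For the corresponding source,

$$
\tau_k(S)=\bar\tau_k-\frac{1-\bar\tau_k}{r-1}\ge\frac19-\frac1{r-1}\ge\gamma .
$$

This proves admissibility. Finally, $f_1$ misorders at most $R(N-R)$ unordered pairs, which gives the stated bound $\tau_1(\mathcal X)\ge1-4R/N$. ∎

### E.2. Proof of Theorem 5.4

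Put $\eta=(1-\gamma)/4$, $p=\lceil2/\eta\rceil$ and $c=\eta^2/(4p)$. For $K\ge1/c$, form $r=\lfloor K/p\rfloor\ge K/(2p)$ disjoint groups of $p$ source indices. A *transversal* contains one index from each group.

By Hoeffding's inequality, a random transversal shares more than $\eta r$ indices with a given one with probability at most $e^{-\eta^2r/2}$. Greedy selection therefore yields transversals $I_1,\dots,I_Q$ whose pairwise intersections have size at most $\eta r$, with $Q\ge e^{\eta^2r/2}\ge e^{cK}$.

For any $N\ge QR$, define

$$
f_k(x)=x+N\cdot\mathbb I(x\text{ is in a block }j\text{ with }k\in I_j).
$$

For each $x$, the equality $f_k(x)=f^{(i)}(x)$ holds for at least a $1-\eta$ fraction of the indices $k\in I_i$. So every pair is correctly ordered by at least a $1-2\eta$ fraction of these sources. On any set with at least two designs, the average of $\tau_k(S)$ over $k\in I_i$ is thus at least $1-4\eta=\gamma$. ∎

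## F. Proof of Optimization Consistency

We prove Theorem 5.3. Suppose that $\Lambda_0$ of the targets have distinct maximizers, and place disjoint open balls around these points. By compactness and continuity, each target's maximum outside its ball is smaller than its global maximum. Since $\mu$ has full support, for small $\rho>0$ each target's superlevel set of measure $\rho$ lies inside its ball. These superlevel sets are disjoint, so their union $U$ has measure $\Lambda_0\rho$.

Lemma B.1 holds with measure in place of cardinality, because atomless distributions can be halved exactly. Construct the cube, or the tree in the tree regime, inside $U$. Its leaves have measure $\Lambda_0\rho/2^E\ge4\rho$.

A balanced leaf meets one of the superlevel sets, say $T$, in positive measure. Choose a subset of this intersection with measure $b\in(0,\rho/G]$. Every other leaf has measure at least $Gb$ outside $T$. The scan in Lemma D.1 now gives subsets of measure $b$, one in each leaf, that are totally ordered by the corresponding target, with $z^*$ on top.

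Take masses from Lemma C.2 or Lemma C.3, normalized to total 1. Form $S$ by taking measure exactly $bm_z$ from each subset. Then $\mu(S)>0$ and $\max_k|\tau_k(S)|\le\Phi(m)<\gamma$, a contradiction. So there are fewer than $\Lambda_0\le\Lambda$ maximizers.

For sharpness, let $\mathcal X$ be a union of $Q$ disjoint compact intervals with normalized Lebesgue measure. Use these intervals as the blocks of Appendix E.1, lifting block $i$ by a constant larger than the diameter of $\mathcal X$. Each target is continuous, and its unique maximizer is the right endpoint of its block. Equation (3) now holds with $\tau_k(S)$ in place of $\bar\tau_k$. Thus $\max_k\tau_k(S)\ge1/9$ on every set of positive measure, while the number $Q$ of maximizers is arbitrary. ∎
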